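\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{corollary}{\indent Corollary}[section]
\newtheorem{example}{\indent Example}[section]

\newcommand{\code}{{\mathcal{C}}}
\newcommand{\cD}{{\mathcal{D}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\cI}{{\mathcal{I}}}
\newcommand{\cJ}{{\mathcal{J}}}
\newcommand{\cK}{{\mathcal{K}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\cQ}{{\mathcal{Q}}}
\newcommand{\rrr}{\mathfrak{R}}
\newcommand{\rrrm}{\rrr^{-}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bL}{\boldsymbol{L}}
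\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\zeros}{\boldsymbol{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Recovering Nonbinary Linear Codes from Their Error Performance on Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a memoryless channel which is symmetric with respect to a finite ring, all codewords of a linear code over that ring share one error rate. It is asked whether this error rate, as a function of the channel, identifies the code. It is proved that two linear codes of the same length whose maximum-likelihood error rates agree on all symmetric channels differ only by a permutation of coordinates. The same is proved for sum-product decoding, provided that every parity check involves at least three symbols, with unit coefficients, and that the number of iterations is fixed and large enough for messages to cross the Tanner graph. For linear-programming decoding the statement is false over every finite ring with identity. For binary codes, both positive results already hold for BPSK over flat fading channels with AWGN, if the fading distribution is allowed to vary.
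\end{abstract}

\section{Introduction}
Flanagan \cite{Flanagan} gave a symmetry condition on the channel under which all codewords of a linear code over a finite ring have the same error rate, for both \emph{linear-programming} (LP) and \emph{sum-product} (SP) decoding. This extends the binary results of \cite{Feldman} and \cite{Richardson}; see also \cite{FSBG}. The corresponding result for \emph{maximum-likelihood} (ML) decoding is given in \cite{Hof}, and is related to geometric uniformity \cite{Forney}. Each decoder thus attaches to a code a single real-valued function on the set of symmetric channels. This function does not depend on the transmitted codeword or on the order of the coordinates. We ask whether it loses any other information about the code.

Familiar measures of performance do lose information. The union bound for a binary code depends only on its weight enumerator, and its ML error rate on the erasure channel depends only on its Tutte polynomial; neither determines the code. Complete algebraic invariants are known, such as the higher-genus Tutte polynomials of \cite{Miezaki}, but these are not error rates. The ML decision region of a binary linear code is described by its minimal codewords \cite{Agrell}, and so determines the code. An error rate, however, records only the measure of this region, which is unchanged if the region is cut into pieces and the coordinates of each piece are permuted separately. For matroid polytopes, invariants of this kind were classified in \cite{Derksen}, and they do not determine the matroid.

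In this work it is shown that the ML error rate on symmetric channels nevertheless determines a linear code of given length, over any finite ring, up to the order of its coordinates. Under a condition on the parity-check matrix and the number of iterations, so does the SP error rate. We know of no earlier result of either kind, even for binary codes. Elementary examples show that the LP error rate does not determine the code, and that linearity is needed in the ML case.

The alternating sums in the proof are modelled on Hadwiger's invariants in dissection theory (the frame functionals of \cite{McMullen}). The argument for SP decoding uses the translation identity for messages from \cite{Flanagan}, together with an expansion along the computation tree of \cite{Wiberg}.

\section{General Framework}
Let $\rrr$ be a ring with identity having $q\ge 2$ elements, and put $\rrrm=\rrr\setminus\{0\}$. An $m\times n$ matrix $\cH$ over $\rrr$ defines the linear code $\code=\{\bc\in\rrr^n : \bc\cH^T=\zeros\}$. Its columns (symbols) are indexed by $\cI=\{1,\dots,n\}$ and its rows (checks) by $\cJ$. We write $\cI_j$ for the support of row $j$, $\cJ_i$ for the support of column $i$, and $\code_j\subseteq\rrr^{\cI_j}$ for the code defined by row $j$ alone. The Tanner graph joins $i$ to $j$ when $i\in\cI_j$.

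Let $\Lambda=\mathbb{R}^{(q-1)n}$, with the standard inner product $\ip{\cdot}{\cdot}$ and the maximum norm $|\cdot|$. A vector $\bff\in\Lambda$ consists of $n$ blocks $\bff_i=(f_i^{(\alpha)})_{\alpha\in\rrrm}$. For $\bx\in\rrr^n$, the vector $\bXi(\bx)\in\Lambda$ has entry $1$ in position $(i,\alpha)$ if $x_i=\alpha$, and entry $0$ otherwise.

A permutation $\sigma$ of $\cI$ acts on the symbols of a word, the columns of a matrix and the blocks of a vector in $\Lambda$. Codes $\code$ and $\code'$ are called \emph{equivalent} if $\code=\sigma\code'$ for some $\sigma$. Scaling of coordinates is not allowed in this definition.

Channels are memoryless, with input alphabet $\rrr$, output alphabet $\Sigma$, and strictly positive transition probabilities (or densities) $p(y|\alpha)$. A received word $\by$ gives the vector $\bl\in\Lambda$ with
\[
\lambda_i^{(\alpha)}=\log\frac{p(y_i|0)}{p(y_i|\alpha)} .
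\]
We also put $\lambda_i^{(0)}=0$. For $\bs\in\rrr^n$, translating the input labels by $\bs$ acts on $\Lambda$ as the invertible linear map
\[
(T_{\bs}\bl)_i^{(\alpha)}=\lambda_i^{(\alpha+s_i)}-\lambda_i^{(s_i)} .
\]

\section{Decoding Algorithms}
Each decoder depends on $\by$ only through $\bl$. Its \emph{success set} $S\subseteq\Lambda$ consists of those $\bl$ for which it returns the zero word without a tie.

\subsection{Maximum-Likelihood Decoder}
This decoder minimizes $\ip{\bl}{\bXi(\bx)}$ over $\bx\in\code$. Its success set is
\[
S(\code)=\{\bl : \ip{\bl}{\bXi(\bx)}>0 \mbox{ for all } \bx\in\code\setminus\{\zeros\}\}.
\]

\subsection{Sum-Product Decoder}
Put $m_i(\alpha)\propto\exp(-\lambda_i^{(\alpha)})$ and $m^{D,0}_{j,i}(\alpha)=1$. For $k=1,\dots,N$, the messages are
\begin{align}
m^{U,k}_{j,i}(\alpha)&\propto m_i(\alpha)\prod_{j'\in\cJ_i\setminus\{j\}}m^{D,k-1}_{j',i}(\alpha),\label{eq:up}\\
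m^{D,k}_{j,i}(\alpha)&\propto \sum_{\bx\in\code_j,\; x_i=\alpha}\ \prod_{l\in\cI_j\setminus\{i\}}m^{U,k}_{j,l}(x_l).\label{eq:down}
\end{align}
After exactly $N$ iterations, symbol $i$ is chosen to maximize
\begin{equation}
g_i(\alpha)\propto m_i(\alpha)\prod_{j\in\cJ_i}m^{D,N}_{j,i}(\alpha).\label{eq:belief}
\end{equation}
Scaling does not affect the decisions, and we scale all of these functions to have mean $1$ over $\rrr$. With $L_i^{(\alpha)}=\log(g_i(0)/g_i(\alpha))$, the success set consists of those $\bl$ for which every entry of $\bL(\bl)$ is positive.

\subsection{Linear-Programming Decoder}
Let $\cQ$ be the set of $\bff\in\Lambda$ such that, for every $j$, the vector $(\bff_i)_{i\in\cI_j}$ lies in the convex hull of $\bXi(\code_j)$. This is the polytope of \cite{Flanagan}, \cite{FSBG} with its auxiliary variables eliminated. The decoder minimizes $\ip{\bl}{\bff}$ over $\cQ$, and its success set is
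\[
\{\bl : \ip{\bl}{\bff}>0 \mbox{ for all } \bff\in\cQ\setminus\{\zeros\}\}.
\]
This set depends only on the conic hull of $\cQ$, the \emph{fundamental cone} of $\cH$ \cite{Vontobel}.

\section{Main Result}

{\bf Symmetry Condition} \cite{Flanagan}{\bf.}

A channel is \emph{symmetric} if there are bijections $\tau_\beta$ of $\Sigma$, for $\beta\in\rrr$, with
\[
p(y|\alpha)=p(\tau_\beta(y)|\alpha-\beta)\qquad (y\in\Sigma,\ \alpha\in\rrr).
\]
For Euclidean output alphabets, the $\tau_\beta$ must be isometries.

Ties are counted as errors. On a symmetric channel, the probability of codeword error of each of the three decoders is then $1-\Pr(\bl\in S\,|\,\zeros)$, whichever codeword is sent \cite{Flanagan}, \cite{Hof}. We call this number the \emph{error rate}. The following condition is used only for SP decoding.

{\bf Graph Condition.}

Every row of $\cH$ has at least three nonzero entries, and all nonzero entries are units. Any symbol and any check in the same component of the Tanner graph are joined by a path containing at most $N$ checks.

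The requirement on units is automatic over a field, and the requirement on paths is automatic if $N\ge n$.

\begin{theorem}\label{thm:main}
Let $\cH$ and $\cH'$ define linear codes $\code$ and $\code'$ of length $n$ over $\rrr$.

(a) The ML error rates of $\code$ and $\code'$ agree on all symmetric channels with $qn$ outputs if and only if $\code$ and $\code'$ are equivalent.

(b) Let $(\cH,N)$ and $(\cH',N')$ satisfy the graph condition. If their SP error rates agree on all symmetric channels with $qn$ outputs, then $\code$ and $\code'$ are equivalent.

(c) For each fixed $\rrr$ and infinitely many $n$, there are $2^{\Omega(n^2)}$ matrices which define pairwise inequivalent codes of length $n$ and of equal size, and whose LP error rates agree on every symmetric channel. For $q=2$ they may be chosen to satisfy the graph condition with $N=n$.
\end{theorem}

\begin{IEEEproof}
Equivalent codes clearly have equal ML error rates. The converse in (a), and part (b), begin with a common reduction.

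Let $S$ and $S'$ be the two success sets. Each is defined by the positivity of finitely many real-analytic functions, none identically zero (for SP decoding see (\ref{eq:tangent}) below). Their boundaries therefore have measure zero. Define
\[
\Phi(\bl)=\#\{\sigma:\bl\in\sigma S\},\qquad \Phi'(\bl)=\#\{\sigma:\bl\in\sigma S'\},
\]
and put $\Delta=\Phi-\Phi'$. Note that $\sigma S$ is the success set for $\sigma\cH$.

Fix $\bl\in\Lambda$. For $k\in\cI$, let $\nu_k$ be the probability vector on $\rrr$ with $\nu_k(\alpha)\propto\exp(-\lambda_k^{(\alpha)})$. For positive weights $w_1,\dots,w_n$ with sum $1$, consider the channel with $\Sigma=\cI\times\rrr$ and
\begin{equation}
p\big((k,\gamma)\,|\,\alpha\big)=w_k\,\nu_k(\alpha+\gamma).\label{eq:channel}
\end{equation}
It is symmetric, with $\tau_\beta(k,\gamma)=(k,\gamma+\beta)$. Under input $0$, the output $(k,\gamma)$ has probability $w_k\nu_k(\gamma)$, and its log-likelihood ratios are $\lambda_k^{(\alpha+\gamma)}-\lambda_k^{(\gamma)}$.

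The probability of success is thus a homogeneous polynomial of degree $n$ in the weights. The monomial $w_1\cdots w_n$ arises from the received words in which each $k$ occurs once, so its coefficient is
\[
\sum_{\bs\in\rrr^n}\Phi(T_{\bs}\bl)\prod_{k\in\cI}\nu_k(s_k).
\]
Homogeneous polynomials which agree on the open simplex are identical. Equality of the error rates therefore gives
\begin{equation}
\Psi(\bl):=\sum_{\bs\in\rrr^n}e^{-\ip{\bl}{\bXi(\bs)}}\,\Delta(T_{\bs}\bl)=0.\label{eq:psi}
\end{equation}
From here on, we use only that (\ref{eq:psi}) holds for almost every $\bl$.

Outside a closed set of measure zero, all the functions $\Delta\circ T_{\bs}$ are locally constant. The exponentials in (\ref{eq:psi}) are linearly independent on any open set, because the vectors $\bXi(\bs)$ are distinct. Hence $\Delta=0$ almost everywhere, and so
\begin{equation}
\Phi(\bl)=\Phi'(\bl)\quad\mbox{wherever both are locally constant.}\label{eq:count}
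\end{equation}
It remains to recover the code from $\Phi$, which is a sum of $n!$ overlapping indicator functions.

(a) \emph{Under maximum-likelihood decoding:}

Let $\cK$ be the cone generated by $\bXi(\code)$. We first find a triangular system of generators of $\code$ which spans a face of $\cK$.

Say that a nonzero word \emph{ends in} $(i,\alpha)$ if its last nonzero symbol is $\alpha$, at coordinate $i$. List the pairs in which codewords end as $(i_1,\alpha_1),\dots,(i_k,\alpha_k)$, with $i_1\le\dots\le i_k$. Let $\bell_r\in\Lambda$ be the unit vector in position $(i_r,\alpha_r)$. If $\bx_r\in\code$ ends in $(i_r,\alpha_r)$ for each $r$, then
\begin{equation}
\ip{\bell_r}{\bXi(\bx_r)}=1,\qquad \ip{\bell_r}{\bXi(\bx_h)}=0\ \mbox{ for } h<r.\label{eq:triangular}
\end{equation}
Moreover $\bx_1,\dots,\bx_k$ generate $\code$ as an additive group, since subtracting the appropriate $\bx_r$ from a nonzero codeword moves its last nonzero symbol to the left or gives $\zeros$.

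We choose the $\bx_r$ successively so that
\[
U_r=\mbox{span}_{\mathbb{R}}\{\bXi(\bx_1),\dots,\bXi(\bx_r)\}
\]
is the span of a face $F_r$ of $\cK$. Start from $F_0=\{\zeros\}$, and suppose that $F_{r-1}$ has been found. Let $E$ be the face of $\cK$ on which all blocks after block $i_r$ vanish. Then $F_{r-1}$ is a face of $E$, so the image of $E$ in $\Lambda/U_{r-1}$ is a pointed polyhedral cone.

By (\ref{eq:triangular}), the functional $\ip{\bell_r}{\cdot}$ is well defined on this cone. It is positive somewhere on the cone, since some codeword ends in $(i_r,\alpha_r)$. It is therefore positive on an extreme ray. This ray contains the image of one of the generators $\bXi(\bx)$ of $E$, and we take $\bx_r=\bx$. Then $\bx_r$ ends in $(i_r,\alpha_r)$, and the preimage of the ray in $E$ is a face $F_r$ with span $U_r$.

Next we construct $2^k$ test points. Since $F_k$ is a face, the vectors $\bell\in U_k^{\perp}$ satisfying
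\begin{equation}
\ip{\bell}{\bXi(\bx)}>0\ \mbox{ for all } \bx\in\code \mbox{ with } \bXi(\bx)\notin U_k\label{eq:expose}
\end{equation}
form a nonempty open subset of $U_k^\perp$. Fix one for which also $\ip{\bell}{\bXi(\bx)}\neq0$ for every $\bx\in\rrr^n$ with $\bXi(\bx)\notin U_k$. For $\bet\in\{\pm1\}^k$, put
\[
\bl_{\bet}=\bell+\sum_{r=1}^k\eta_r\,\varepsilon^{k+1-r}\bell_r .
\]

Say that $\bx\in\rrr^n$ has \emph{level} $r$ if $\bXi(\bx)\in U_r\setminus U_{r-1}$. For such a word, (\ref{eq:triangular}) shows that $\bXi(\bx)$ is orthogonal to $\bell_h$ for $h>r$, and that $\ip{\bell_r}{\bXi(\bx)}$ is nonzero and hence equal to $1$. Therefore, for small $\varepsilon>0$, the sign of $\ip{\bl_{\bet}}{\bXi(\bx)}$ is as follows:
\begin{itemize}
\item if $\bx$ has level $r$, it is $\eta_r$;
\item if $\bXi(\bx)\notin U_k$, it is the sign of $\ip{\bell}{\bXi(\bx)}$.
\end{itemize}
No nonzero word gives a tie, so (\ref{eq:count}) applies at every $\bl_{\bet}$.

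Now let $\cD$ be any linear code of length $n$. We have $\bl_{\bet}\in S(\cD)$ exactly when (\ref{eq:expose}) holds with $\cD$ in place of $\code$, and $\eta_r=+1$ for each level $r$ which occurs in $\cD$. Consequently
\begin{equation}
\sum_{\bet}\eta_1\cdots\eta_k\;\mathbf{1}[\bl_{\bet}\in S(\cD)]\label{eq:alt}
\end{equation}
equals $1$ if $\cD$ satisfies (\ref{eq:expose}) and contains words of all $k$ levels, and equals $0$ otherwise. In particular it is never negative, and it equals $1$ for $\cD=\code$.

By (\ref{eq:count}), the sum of (\ref{eq:alt}) over the $n!$ codes $\sigma\code$ equals its sum over the $n!$ codes $\sigma\code'$. Hence some $\sigma\code'$ contains a word $\bz_r$ of level $r$ for every $r$. Write
\[
\bXi(\bz_r)=\sum_{h\le r}a_h\,\bXi(\bx_h).
\]
Taking inner products with $\bell_r,\bell_{r-1},\dots,\bell_1$ in turn and using (\ref{eq:triangular}), we find that $a_r=1$ and that every $a_h$ is an integer. The map $\bff\mapsto(\sum_\alpha f_i^{(\alpha)}\alpha)_{i\in\cI}$ is an additive homomorphism from $\mathbb{Z}^{(q-1)n}$ to $\rrr^n$ which sends $\bXi(\bx)$ to $\bx$. Applying it gives
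\[
\bz_r=\bx_r+\sum_{h<r}a_h\bx_h .
\]
By induction, every $\bx_r$ lies in $\sigma\code'$, so $\code\subseteq\sigma\code'$. Exchanging the two codes gives $|\code'|\le|\code|$, and therefore $\code=\sigma\code'$.

(b) \emph{Under sum-product decoding:}

We work near $\bl=\zeros$. For a symbol $v$, let $M_v$ be the germ at $\zeros$ of the set on which $g_v$ is constant, that is, on which all $q$ values of symbol $v$ are tied. We show that $\Phi$ determines these germs, and that the translations which preserve them determine the code.

For an additive character $\chi$ of $\rrr$, write $\hat m(\chi)=q^{-1}\sum_\alpha m(\alpha)\chi(\alpha)$. For a character $\psi$ and $l\in\cI_j$, put $\psi_{j,l}(\alpha)=\psi(\alpha\cH_{j,l})$. Since $\cH_{j,l}$ is a unit, $\psi\mapsto\psi_{j,l}$ permutes the nontrivial characters.

We shall also need the \emph{decoder with syndrome} $\bb\in\rrr^m$, in which the sum in (\ref{eq:down}) runs over solutions of $\sum_l x_l\cH_{j,l}=b_j$. The ordinary decoder has $\bb=\zeros$. Expanding the indicator of this equation in characters gives, for nontrivial $\psi$,
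\begin{equation}
\hat m^{D,k}_{j,i}\big(\overline{\psi_{j,i}}\big)=\overline{\psi(b_j)}\prod_{l\in\cI_j\setminus\{i\}}\hat m^{U,k}_{j,l}(\psi_{j,l}).\label{eq:fourier}
\end{equation}
The product has at least two factors. By induction on $k$,
\begin{equation}
m^{D,k}_{j,i}=1+O(|\bl|^2),\qquad m^{U,k}_{j,i}=m_i+O(|\bl|^2).\label{eq:orders}
\end{equation}
All messages are positive, so $\bL$ is analytic on $\Lambda$, and
\begin{equation}
\bL(\bl)=\bl+O(|\bl|^2).\label{eq:tangent}
\end{equation}

\emph{Recovering the germs.} Consider the $2\cdot n!$ maps $\bL$ belonging to the ordinary decoders for $\sigma\cH$ and $\sigma\cH'$. By (\ref{eq:tangent}), there is $\rho>0$ such that, for each of them, $\bL(\bl)-\bl$ has Lipschitz constant at most $1/4$ on the cube $|\bl|\le3\rho$.

Write $\bl=(\bz,\bu)$, where $\bz$ is the first block. For $|\bu|<3\rho$, the contraction principle shows that $\bL_1(\bz,\bu)=\zeros$ has a unique solution $\bz=\varphi(\bu)$ in the cube, and that $|\varphi(\bu)|\le|\bu|/4$. By the implicit function theorem, $\varphi$ is analytic. Denote these functions by $\varphi_\sigma$ and $\varphi'_\sigma$.

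Suppose that all entries of $\bu$ lie in $(\rho,2\rho)$ and that $|\bz|<\rho$. Then all entries of $\bL_2,\dots,\bL_n$ are positive near $(\bz,\bu)$. For $\bet\in\{\pm1\}^{\rrrm}$ and small $\varepsilon>0$, the sign of $L_1^{(\alpha)}(\bz+\varepsilon\bet,\bu)$ is $\eta_\alpha$ if $L_1^{(\alpha)}(\bz,\bu)=0$, by the Lipschitz bound. Otherwise it is the sign of $L_1^{(\alpha)}(\bz,\bu)$. Hence
\[
\sum_{\bet}\Big(\prod_{\alpha}\eta_\alpha\Big)\Phi(\bz+\varepsilon\bet,\bu)=\#\{\sigma:\varphi_\sigma(\bu)=\bz\},
\]
and likewise for $\Phi'$. No ties occur at these points, so (\ref{eq:count}) applies.

Thus the multisets $\{\varphi_\sigma(\bu)\}$ and $\{\varphi'_\sigma(\bu)\}$ coincide for all $\bu$ in an open set. Distinct analytic functions on a cube agree only on a set of measure zero, so we may choose $\bu$ at which distinct functions in our two lists take distinct values. It follows that the multisets of functions $\{\varphi_\sigma\}$ and $\{\varphi'_\sigma\}$ coincide. Therefore the matrices $\sigma\cH$ and the matrices $\sigma\cH'$ give the same multiset of germs $M_1$.

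\emph{The translations preserving a germ.} Let $\code^{(v)}$ be the set of words in $\rrr^n$ which satisfy all checks in the component of $v$. We claim that
\begin{equation}
T_{\bs}M_v=M_v\quad\mbox{if and only if}\quad \bs\in\code^{(v)}.\label{eq:stab}
\end{equation}
Put $\bb=-\bs\cH^T$, and let $g^{\bb}_v$ be the function (\ref{eq:belief}) for the decoder with syndrome $\bb$. Substituting $x_l\mapsto x_l+s_l$ in (\ref{eq:up})--(\ref{eq:belief}), as is done in \cite{Flanagan} for $\bs\in\code$, gives by induction
\[
g^{\bb}_v(\alpha;T_{\bs}\bl)=g^{\zeros}_v(\alpha+s_v;\bl).
\]
So $T_{\bs}M_v$ is the germ of the set on which $g_v^{\bb}$ is constant. If $\bs\in\code^{(v)}$, then $g_v^{\bb}=g_v^{\zeros}$, which proves one direction of (\ref{eq:stab}).

Suppose instead that $b_j\ne0$ for some check in the component of $v$. Run the decoders with syndromes $\bb$ and $\zeros$ on the same input, and let $\delta$ denote the difference of corresponding quantities. For nontrivial $\chi$, put $t_i(\chi)=\hat m_i(\chi)$. The mean-zero functions $m_i-1$ serve as local analytic coordinates on $\Lambda$, and the $t_i(\chi)$ are independent complex linear forms in them. A polynomial in the $t_i(\chi)$ with a nonzero coefficient is therefore not identically zero.

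The differences start at zero and propagate by three rules, which follow from (\ref{eq:fourier}) and (\ref{eq:orders}). Here $d=|\cI_j|$, and iteration indices are omitted.
\begin{itemize}
\item In (\ref{eq:up}) and (\ref{eq:belief}), the outgoing difference is the sum of the incoming differences, up to an error of $O(|\bl|)$ times the largest of them.
\item At a check with $b_j=0$, the difference $\delta\hat m^D_{j,i}(\overline{\psi_{j,i}})$ equals
\[
\sum_{l\ne i}\delta\hat m^U_{j,l}(\psi_{j,l})\Big[\prod_{h\ne i,l}t_h(\psi_{j,h})+O(|\bl|^{d-1})\Big],
\]
where $l$ and $h$ range over $\cI_j$.
\item At a check with $b_j\ne0$, it equals
\[
\big(\overline{\psi(b_j)}-1\big)\prod_{h\in\cI_j\setminus\{i\}}t_h(\psi_{j,h})+O(|\bl|^{d}).
\]
\end{itemize}

Consider the non-backtracking walks from $v$ which pass through checks $j_1,\dots,j_r$, with $r\le N$, and which stop at the first check having nonzero syndrome. The graph condition ensures that such a walk exists. A \emph{side symbol} of a check on the walk is a symbol of that check through which the walk neither enters nor leaves it. The \emph{cost} of the walk is the number of side symbols counted with multiplicity, namely $1+\sum_{a}(|\cI_{j_a}|-2)$. Let $\kappa$ be the least cost.

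Unrolling the three rules gives, for each nontrivial $\chi$,
\begin{equation}
\hat g^{\bb}_v(\chi)-\hat g^{\zeros}_v(\chi)=P_\chi+O(|\bl|^{\kappa+1}),\label{eq:leading}
\end{equation}
where $P_\chi$ is a sum over the walks of cost $\kappa$. Each walk contributes $\overline{\psi(b_{j_r})}-1$ times a monomial having one factor $t_h(\cdot)$ for each side symbol $h$. For a given walk, the character $\psi$ at its last check is obtained from $\chi$ by a permutation of the nontrivial characters.

Fix one walk of cost $\kappa$, and choose $\chi$ so that $\psi(b_{j_r})\ne1$ for this walk. Its coefficient then has negative real part, while the coefficient of every other walk has nonpositive real part. Its monomial cannot cancel, so $P_\chi\ne0$.

Furthermore, $P_\chi$ does not involve block $v$. Indeed, $v$ is not a side symbol of $j_1$, and if it were a side symbol of a later check, then entering that check directly from $v$ would give a cheaper walk.

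Now $M_v$ is a graph over the blocks other than $v$, on which $|\bl_v|$ is bounded by the norm of those blocks, and $\hat g_v^{\zeros}(\chi)$ vanishes on it. By (\ref{eq:leading}), $\hat g_v^{\bb}(\chi)$ is nonzero at points of $M_v$ arbitrarily close to $\zeros$. Thus $T_{\bs}M_v\neq M_v$, which proves (\ref{eq:stab}).

\emph{Assembling the code.} By (\ref{eq:stab}), the germ $M_1$ of $\sigma\cH$ determines the code $\sigma\code^{(v)}$, where $\sigma(v)=1$. Each $v$ arises from $(n-1)!$ permutations. Hence $\cH$ and $\cH'$ give the same multiset of equivalence classes of the codes $\code^{(v)}$, $v\in\cI$.

The code $\code^{(v)}$ is the direct product of the code defined by the component of $v$ with a copy of $\rrr$ for each remaining coordinate. If this component contains a check, its symbols are exactly those $i$ for which the $i$-th unit vector is not in $\code^{(v)}$. Otherwise it is a single unconstrained symbol, and $\code^{(v)}=\rrr^n$. In both cases, the class of $\code^{(v)}$ determines the class of the component code.

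A component with $r$ symbols is counted $r$ times, so $\cH$ and $\cH'$ have the same number of component codes in each class. Since $\code$ and $\code'$ are the direct products of their component codes, they are equivalent.

(c) \emph{Under linear-programming decoding:}

We use a matrix $\cH_0$ with $r$ columns having two properties:
\begin{itemize}
\item its fundamental cone lies in the cone generated by the vectors $\bXi(\bx)$ with $x_1+\dots+x_r=0$;
\item the sum $c_1+\dots+c_r$ takes every value in $\rrr$ on its codewords.
\end{itemize}

Over any $\rrr$, we may take $r=q+1$ and the checks $x_1-x_i=0$ for $i\ge2$. The fundamental cone is generated by the vectors $\bXi(\alpha,\dots,\alpha)$. Each of these is $1/q$ times the sum of the $q+1$ vectors obtained by replacing one $\alpha$ by $0$. Both properties now follow from $q\alpha=0$.

For $q=2$, we may instead take $r=5$ and the rows $11100$ and $00111$. The cone of a binary parity check consists of the nonnegative vectors in which no entry exceeds the sum of the others \cite{Feldman}, \cite{Vontobel}. This gives the first property, because every symbol lies in a check. The codeword $10110$ gives the second.

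Let $k$ be even and $n=rk$. Divide the symbols into $k$ groups of size $r$, and impose $\cH_0$ on each group. For a $(k/2)\times k$ matrix $A=[\,I\,|\,B\,]$, append one further check for each row $j$ of $A$, with coefficient $A_{j,l}$ on every symbol of group $l$.

The fundamental cone is the intersection of the cones of the individual checks, since each check defines a convex set containing $\zeros$. Before the further checks are appended, every point of the fundamental cone is a nonnegative combination of vectors $\bXi(\bx)$, where $\bx$ is supported on one group and has sum $0$. Such words satisfy all the further checks. So the fundamental cone, and with it the LP error rate, does not depend on $B$.

By the second property, the $q^{k^2/4}$ choices of $B$ give distinct codes of equal size. At least $q^{k^2/4}/n!=2^{\Omega(n^2)}$ of them are pairwise inequivalent. With the second choice of $\cH_0$, every row has weight at least three.
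\end{IEEEproof}

The matrices in (c) have cycles of length four. We do not know whether the LP error rate determines the code when such cycles are excluded and all rows have weight at least three.

Part (a) uses only that the codes are additive groups. The next example shows that it fails for general codes, even those whose performance is codeword-independent.

\begin{example}
Let $n=2^r-1$, let $\cP$ be a binary perfect single-error-correcting code of length $n$, and let $\cD$ be the set of words \emph{not} in $\cP$. For $\bc\in\cD$, there is exactly one unit vector $\be_i$ with $\bc+\be_i\in\cP$. The translate $\cD-\bc$ omits $\be_i$, and contains $\be_l$ and $\be_i+\be_l$ for all $l\ne i$. Every nonzero word other than $\be_i$ is a real sum of these, so
\[
S(\cD-\bc)=\{\bl:\lambda_l>0,\ \lambda_i+\lambda_l>0 \mbox{ for all } l\ne i\}.
\]
On a symmetric channel, the ML error probability of $\bc$ in $\cD$ equals that of $\zeros$ in $\cD-\bc$. With ties counted as errors, it therefore depends neither on $\bc$ nor on $\cP$.

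Vasil'ev's construction \cite{Vasilev} gives at least $2^{2^{(n+1)/2-r}}$ choices of $\cP$. So doubly exponentially many inequivalent codes share the same codeword-independent performance.

For large $n$, almost none of these codes is geometrically uniform under BPSK. Indeed, $\cD$ affinely spans $\mathbb{R}^n$, so each of its Euclidean symmetries is specified by $n+1$ vertices of the cube and their images. This leaves at most $2^{2n(n+1)}$ possible maps, and a group of such maps has at most $2n(n+1)$ generators in a minimal generating set. Only $2^{O(n^4)}$ codes are orbits of such groups.
\end{example}

\section{Application: Identifying a Code from Fewer Channels}

The channels (\ref{eq:channel}) served only to establish (\ref{eq:psi}) almost everywhere, and other channels can do the same. We first consider the binary case of the PSK system of \cite{Flanagan}. The receiver observes $y_i=a_i(-1)^{c_i}+z_i$, where the $z_i$ are independent standard Gaussian variables. The gains $a_i>0$ are independent, identically distributed and known to the receiver.

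\begin{corollary}
If two binary linear codes of length $n$ have equal ML error rates on this channel for every gain distribution with at most $n$ values, then they are equivalent. The same holds for SP decoding under the graph condition.
\end{corollary}

\begin{IEEEproof}
Given the gain $a$ and the input $0$, the log-likelihood ratio has density proportional to $\exp(\lambda/2-\lambda^2/(8a^2))$. Let the gain take the values $a_1,\dots,a_n$ with probabilities $w_1,\dots,w_n$. Comparing coefficients of $w_1\cdots w_n$ gives
\[
\int_{\mathbb{R}^n}\Delta(\bl)\exp\Big(\sum_i\frac{\lambda_i}{2}-\sum_i\frac{\lambda_i^2}{8a_i^2}\Big)\,d\bl=0
\]
for all positive $a_1,\dots,a_n$. For $q=2$, the maps $T_{\bs}$ are the sign changes of the coordinates. Folding the integral onto the positive orthant thus replaces $\Delta$ by $\Psi$. Uniqueness of the Laplace transform in the variables $\lambda_i^2$ shows that $\Psi=0$ almost everywhere on this orthant. The function $\exp(\sum_i\lambda_i/2)\Psi(\bl)$ is invariant under sign changes, so (\ref{eq:psi}) holds almost everywhere.
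\end{IEEEproof}

This statement does not extend unchanged to $q$-ary PSK over $\mathbb{Z}_q$ with $q\ge3$. By complex conjugation, the inequivalent codes $\{(\alpha,\alpha)\}$ and $\{(\alpha,-\alpha)\}$ have equal ML error rates on every flat fading channel with AWGN.

If a countable output alphabet is allowed, then for any ring one channel serves for all lengths at once.

\begin{corollary}
For each $\rrr$ there is a symmetric channel with countably many outputs on which any two inequivalent linear codes of equal length have different ML error rates. On the same channel, they have different SP error rates for all matrices and iteration counts satisfying the graph condition.
\end{corollary}

\begin{IEEEproof}
Take a dense sequence $\bl_1,\bl_2,\dots$ in $\mathbb{R}^{q-1}$. Use the channel (\ref{eq:channel}) with $k$ ranging over the positive integers and $w_k=u_k/\sum_l u_l$, where the $u_k$ are independent and uniform on $(0,2^{-k})$.

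Fix two inequivalent codes of length $n$ and their decoders. By the proof of Theorem~\ref{thm:main}, $\Psi$ does not vanish almost everywhere. It is continuous outside a closed set of measure zero, so it is nonzero on an open set. Hence $\Psi(\bl_{k_1},\dots,\bl_{k_n})\ne0$ for some distinct $k_1,\dots,k_n$.

The difference of the two error rates, multiplied by $(\sum_l u_l)^n$, is an absolutely convergent homogeneous series of degree $n$ in the $u_k$. Its coefficient of $u_{k_1}\cdots u_{k_n}$ is nonzero. Conditionally on the other variables, it is a nonzero polynomial in $u_{k_1},\dots,u_{k_n}$, and so it vanishes with probability zero. There are only countably many pairs of codes and decoders, so almost every choice of weights separates all of them.
\end{IEEEproof}

\end{document}
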